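# Sharp Limits of Cooperation Enforcement on Stateless Policy-Gradient Learners in Repeated Public Goods Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated public goods game with $n$ players and multiplication factor $r>n/2$, one player can make full cooperation the best outcome for each of her opponents. Opponents who learn independently may still fail to find that outcome. We determine how far a better strategy can repair this failure when the opponents are slow, stateless policy-gradient learners with a small exploration floor. For any summable credit-assignment weights shared by the learners, and any learning rates, we find the exact threshold on $r$ for teaching a given group to cooperate. Above it, an explicit strategy succeeds in $O(1/\eta)$ stages, where $\eta$ is the step size. Below it, if the learners start with no bias toward cooperation, every strategy needs $e^{\Omega(1/\eta)}$ stages, whatever its memory. For identical learners who look one stage ahead, the number who can be taught together is zero for $r<n/2$, one for $n/2<r<2n/3$, and all $n-1$ for $r>2n/3$. For identical learners with discount factor $\gamma\to1$, the critical value of $r/n$ is asymptotic to $\sqrt{\pi(1-\gamma)}$.

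## Introduction

Agents who share a resource often learn their behavior from experience. A participant who wants the group to cooperate must then do more than make cooperation worthwhile. She must lead the others to it through the payoffs they experience. This is difficult in a public goods game (PGG), because her only instrument is her own contribution, and it benefits all opponents equally.

Building on the theory of unilateral payoff control (Press and Dyson 2012; Hilbe et al. 2014; Akin 2016), Li and Hao (2019) constructed *cooperation enforcing* strategies. Against such a strategy, no opponent earns the payoff of mutual cooperation, or more, unless everybody cooperates. These strategies exist exactly when $r>n/2$. In their simulations, a single learner and a learning alliance both came to cooperate, but two independent learners did not. This leaves open whether the fault lies with the particular strategies or with the power of one player.

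Later work gives partial answers. Opponent shaping methods optimize a player's effect on learners (Foerster et al. 2018; Lu et al. 2022), and Souly et al. (2023) found experimentally that they weaken as the group grows. Deng, Schneider, and Sivan (2019) cast play against one learner as a control problem, a viewpoint that we adopt. Zhang et al. (2024) steer many no-regret learners, using a separate payment for each. Closest to our question, Zhang, Du, and Dong (2026) let an ordinary player steer regularized learners. They give an exact criterion for one learner and sufficient conditions for several. Their control is a mixed action, which in a PGG leaves the advantage of defection unchanged.

In this work we give an exact answer for any number of learners, against all history-dependent strategies. Each learner keeps one cooperation probability and updates it by a policy gradient, crediting his actions with later payoffs. Unlike the learners simulated by Li and Hao, he does not condition his action on the last outcome. Let $\theta=(n-r)/r$, let $W$ be the total weight that a learner puts on future payoffs, and let $\alpha_j$ be the learning rates. One player can teach a group $J$ when $\theta$ is below

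$$\theta_J=\min\left\{\kappa,\ \min_{i\ne j\in J}\ W\,\frac{\max(\alpha_i,\alpha_j)}{\alpha_i+\alpha_j}\right\},\tag{1}$$

and cannot do so in subexponential time when $\theta$ is above it. Here $\kappa$ is an explicit function of the weights. The statement concerns small step sizes and a small exploration floor. Its negative half assumes initial cooperation probabilities of at most $1/2$.

The result has three consequences. First, the bound $r>n/2$ does not carry over to independent learners. Identical one-step learners need $r>2n/3$, up to the boundary case, and no amount of memory lowers this. Second, every obstruction involves at most two learners. Away from the thresholds, a player who can teach each pair can teach the whole group. Third, it matters that she can tell her opponents apart. Strategies that only count cooperators, including all those of Li and Hao, need $r\ge n-O(\sqrt n)$ to teach identical one-step learners in $O(1/\eta)$ stages.

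## Repeated Games with Learning Players

Consider an infinitely repeated PGG with $1<r<n$, simultaneous moves and perfect monitoring. We allow an alliance of $m\ge1$ *enforcers*, the main case being $m=1$. The other $N=n-m\ge1$ players are *learners*.

Let $a_j(t)=1$ if learner $j$ cooperates in stage $t\ge0$, and $a_j(t)=0$ otherwise. Let $y(t)$ be the fraction of enforcers who cooperate. Learner $j$ earns $\frac rn\big(my+\sum_i a_i\big)-a_j$. Multiplying by $n/(mr)$, which only rescales the step size below, gives

$$u_j=y+\frac1m\sum_{i\ne j}a_i-\theta a_j,\qquad \theta=\frac{n-r}{mr}.$$

**Definition 1 (Policy-Gradient Learners).** Fix an increasing Lipschitz bijection $\sigma:\mathbb R\to(0,1)$ with $\sigma(-z)=1-\sigma(z)$. Fix weights $w_1,w_2,\ldots\ge0$ with $0<W=\sum_\ell w_\ell<\infty$, rates $\alpha_j>0$, a cap $M>0$ and a step size $\eta>0$. Learner $j$ holds a score $z_j(t)\in[-M,M]$ and cooperates independently with probability $x_j(t)=\sigma(z_j(t))$. He updates by

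$$\xi_j(t)=\frac{a_j(t)-x_j(t)}{x_j(t)(1-x_j(t))},\qquad \Delta_j(t)=u_j(t)\Big(\xi_j(t)+\sum_{\ell=1}^{t}w_\ell\,\xi_j(t-\ell)\Big),$$

$$z_j(t+1)=\Pi\big(z_j(t)+\eta\alpha_j\Delta_j(t)\big),$$

where $\Pi$ clips to $[-M,M]$.

For logistic $\sigma$, this is the natural policy gradient (Kakade 2001) with exploration floor $\sigma(-M)$. The weights $w_\ell=\gamma^\ell$ give the eligibility trace of Baxter and Bartlett (2001). We call the learners *one-step* if $w_1=1$ and all other weights vanish.

The enforcers may use any randomized function of the history. They may know all parameters and $z(0)$, and hence $z(t)$. A strategy is *anonymous* if it sees the learners' actions only through the totals $\sum_j a_j(t)$. A *response of length $L$* is a Boolean function $f$ of the learners' last $L$ action profiles. To use it, all enforcers cooperate exactly when $f=1$. Stages before $0$ count as full cooperation.

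To measure the enforcers' influence, freeze the probabilities at $x\in(0,1)^N$. Let $a_{j,\ell}$ be independent Bernoulli$(x_j)$ variables, representing the actions taken $\ell$ stages ago. Let $\xi_{j,\ell}$ be the corresponding values of $\xi$. For a single action and any function $g$,

$$\mathbb E[g(a)\xi]=g(1)-g(0),\qquad \mathbb E|\xi|=2.\tag{2}$$

**Definition 2 (Influence).** Put $X_j=\sum_{\ell\ge1}w_\ell\xi_{j,\ell}$, and define

$$I(x_j)=\mathbb E[X_j^+]=\tfrac12\mathbb E|X_j|,\qquad \kappa=\inf_{0<x<1}I(x).$$

Let $I_L$ and $W_L$ be the analogues of $I$ and $W$ that use only $w_1,\dots,w_L$. By (2), $|I-I_L|\le W-W_L$. Thus $I$ is a uniform limit of continuous functions and is continuous. The same holds for $\mathbb E_x(\sum_j\beta_jX_j)^+$ with any fixed coefficients $\beta_j$. Also $I(x)=I(1-x)$, and

$$\max_\ell w_\ell\le I(x)\le W,$$

where the lower bound follows from $\mathbb E[X_j^+]\ge\mathbb E[a_{j,\ell}X_j]=w_\ell$.

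The next lemma connects the frozen model to actual play. It uses the averaging method of stochastic approximation (Kushner and Yin 2003). We give a proof because we need it uniformly over all strategies.

**Lemma 1.** *Fix all parameters except $\eta$, and fix $L$ and $\zeta>0$. There are an integer $B$ and $c>0$ such that the following holds for all small $\eta$, every strategy and every $z(0)$. Divide time into blocks of $B$ stages. There are random drift vectors $d(t)$, constant on blocks, such that with probability at least $1-e^{-c/\eta}$,*

$$\Big|\eta\sum_{t'=s}^{t-1}\big(\Delta_j(t')-d_j(t')\big)\Big|\le\zeta\big(1+\eta(t-s)\big)\quad\text{for all $j$ and all } s\le t\le e^{c/\eta}.\tag{3}$$

*If $x$ is the vector of probabilities at the start of a block, then in that block:*

*(a) $d_j=\mathbb E_x[YX_j]-\theta$ for all $j$, for some random variable $Y\in[0,1]$.*

*(b) If in each block the strategy uses a response $f$ of length $L$, chosen at the start of the block, we may take $Y=f$.*

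*(c) If the strategy is anonymous, we may arrange that $|d_i-d_j|\le2W|x_i-x_j|$ in addition to (a).*

*Proof.* Condition on the enforcers' random seed, so that their strategy is deterministic. Since $|\xi_j|\le1/\sigma(-M)$, there is a constant $C\ge W+\theta$ with $|\Delta_j|\le C$.

Condition also on the history before a block that starts at $t_0$. Using independent uniform variables $U_j(t)$, generate the actual actions $a_j(t)=\mathbf 1\{U_j(t)<x_j(t)\}$ and frozen actions $\tilde a_j(t)=\mathbf 1\{U_j(t)<x_j(t_0)\}$. Extend $\tilde a$ to all integers $t<t_0$ by fresh independent copies. Let $\tilde y(t)$ be the enforcers' action when the learners play $\tilde a$ from $t_0$ on. In case (b), put instead $\tilde y(t)=f(\tilde a(t-1),\dots,\tilde a(t-L))$.

Define $\tilde X_j(t)$ and $\tilde\Delta_j(t)$ from the frozen variables, using all lags. The profile $\tilde a(t)$ is independent of $(\tilde y(t),\tilde X_j(t))$, so (2) gives

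$$\mathbb E\tilde\Delta_j(t)=\mathbb E[\tilde y(t)\tilde X_j(t)]-\theta.$$

Let $d_j$ be the average of this quantity over the block. Taking $Y=\tilde y(t)$ at a uniformly random stage of the block gives (a) and (b), and $|d_j|\le C$.

For (c), fix a lag $\ell$ and all frozen actions outside stage $t-\ell$. Then $\tilde y(t)=g(H)$, where $H$ counts the cooperating learners in that stage and $0\le g\le1$. Let $H_{-i}$ be the count without learner $i$. By (2),

$$\mathbb E[g(H)\tilde\xi_i(t-\ell)]=\mathbb E[g(H_{-i}+1)-g(H_{-i})].$$

The counts $H_{-i}$ and $H_{-j}$ can be coupled to differ with probability $|x_i-x_j|$. So the expressions for $i$ and $j$ differ by at most $2|x_i-x_j|$. Summing with weights $w_\ell$ gives (c).

It remains to prove (3). For fixed $B$, the probabilities move by $O(\eta)$ within a block. Hence $a=\tilde a$ throughout the block with probability $1-O(\eta)$. At stage $t_0+q$ with $q\ge L$, it follows that

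$$|\mathbb E\Delta_j-\mathbb E\tilde\Delta_j|\le C'(W-W_q)+O(\eta),$$

where $C'$ does not depend on $B$. Choose $B$ large and then $\eta$ small. The block sum of $\Delta_j-d_j$ then has conditional mean at most $\zeta B/2$ in absolute value.

Put $h=B\eta$. The centered block sums, multiplied by $\eta$, are martingale differences bounded by $4Ch$. By Azuma's inequality and $(1+hp)^2\ge4hp$, their sum over $p$ consecutive blocks exceeds $\frac\zeta2(1+hp)$ in absolute value with probability at most $2\exp(-\zeta^2/(32C^2h))$. For small $c$, a union bound covers all learners and all $O(e^{2c/\eta})$ intervals. The two incomplete blocks of an interval contribute at most $4Ch\le\zeta/2$. Adding the three errors gives (3). ∎

## Cooperation Teaching Strategy

We say that a property holds *with overwhelming probability* if, for some $c>0$ and all small $\eta$, it holds for all $t\le e^{c/\eta}$ with probability at least $1-e^{-c/\eta}$. The constants do not depend on the strategy or on $z(0)$.

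**Definition 3 (Teachable and Unteachable Groups).** Let $J$ be a nonempty set of learners.

(1) $J$ is *teachable* if for every sufficiently large $M$ there is $\tau$ with the following property. From every $z(0)$, some strategy ensures with overwhelming probability that $z_j(t)\ge M-1$ for all $j\in J$ and $t\ge\tau/\eta$.

(2) $J$ is *unteachable* if there is $\bar x<1$ with the following property. For every $M$, every $z(0)\le0$ and every strategy, $\min_{j\in J}x_j(t)\le\bar x$ with overwhelming probability.

The condition $z(0)\le0$ includes the usual unbiased start. We first identify two obstructions to teaching. Both rest on the fact that noise does not carry the scores across a strip of negative drift.

**Lemma 2.** *Let $A$ be a set of learners, let $z^*$ be a constant, and put $\Phi=\sum_{j\in A}z_j-z^*$. Let $\delta,\nu>0$ and $T\le e^{c/\eta}$, and assume $\Phi(0)\le0$. Suppose that in each stage before $T$ with $\delta/2<\Phi\le\delta$, no member of $A$ is clipped from below and $\sum_{j\in A}\alpha_jd_j\le-\nu$. If (3) holds with $\zeta\sum_{j\in A}\alpha_j<\min(\nu,\delta/4)$ and $\eta$ is small, then $\Phi(t)\le\delta$ for all $t\le T$.*

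*Proof.* Otherwise let $t$ be the first stage with $\Phi(t)>\delta$, and let $s-1$ be the last earlier stage with $\Phi\le\delta/2$. Steps have size $O(\eta)$, so $\Phi(s)\le3\delta/4$. Clipping from above only decreases $\Phi$. By (3),

$$\Phi(t)-\Phi(s)\le-\nu\eta(t-s)+\zeta\big(1+\eta(t-s)\big)\sum_{j\in A}\alpha_j<\delta/4,$$

a contradiction. ∎

**Proposition 1.** *Suppose that $x^*\ge1/2$, $I(x^*)<\theta$ and $z_j(0)\le0$. For every $M$, every $\delta>0$ and every strategy, $z_j(t)\le\sigma^{-1}(x^*)+\delta$ with overwhelming probability.*

*Proof.* Put $z^*=\sigma^{-1}(x^*)\ge0$. By Lemma 1(a), $d_j\le I(x_j)-\theta$. After shrinking $\delta$, continuity gives $\nu>0$ such that $d_j\le-\nu$ in every block that starts with $|z_j-z^*|\le2\delta$. For small $\eta$, these blocks contain all stages with $\delta/2<z_j-z^*\le\delta$. In such stages $z_j>0$, so there is no clipping from below. Apply Lemma 2 with $A=\{j\}$. ∎

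The second obstruction comes from the public nature of the reward. To punish the rare defections of a cooperative learner, the enforcers must usually cooperate. To reward the rare contributions of an uncooperative learner, they must usually defect.

**Proposition 2.** *Suppose that $i\ne j$, $\alpha_i\le\alpha_j$, $\theta>W\alpha_j/(\alpha_i+\alpha_j)$ and $z_i(0)+z_j(0)\le0$. For every $M$, every $\delta>0$ and every strategy, $z_i(t)+z_j(t)\le\delta$ with overwhelming probability.*

*Proof.* On the line $z_i+z_j=0$ we have $x_j=1-x_i$. With $v=x_i(1-x_i)$,

$$\xi_{i,\ell}+\xi_{j,\ell}=\frac{a_{i,\ell}+a_{j,\ell}-1}{v}.$$

The numerator is $\pm1$ with total probability $2v$ and is $0$ otherwise. Hence $\mathbb E|\xi_{i,\ell}+\xi_{j,\ell}|=2$, the same value as for one learner. It follows that $\mathbb E(X_i+X_j)^+\le W$, and so

$$\mathbb E(\alpha_iX_i+\alpha_jX_j)^+\le\alpha_i\,\mathbb E(X_i+X_j)^++(\alpha_j-\alpha_i)\,\mathbb E X_j^+\le\alpha_jW.$$

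At any state, Lemma 1(a) gives

$$\alpha_id_i+\alpha_jd_j\le\mathbb E_x(\alpha_iX_i+\alpha_jX_j)^+-(\alpha_i+\alpha_j)\theta.$$

The right side is continuous on $[-M,M]^2$ and negative on the line. After shrinking $\delta$, it is at most some $-\nu<0$ wherever $|z_i+z_j|\le2\delta$.

When $z_i+z_j>\delta/2$, both scores exceed $-M+\delta/2$, so for small $\eta$ neither is clipped from below. Apply Lemma 2 with $A=\{i,j\}$ and $z^*=0$. ∎

We now show that there are no other obstructions. The following lemma turns a bound on the drift into a bound on the score.

**Lemma 3.** *Suppose that (3) holds with $\alpha_j\zeta\le1$, and let $\beta\in\mathbb R$ and $s\le t\le e^{c/\eta}$. If $d_j\ge\beta+\zeta$ in stages $s,\dots,t-1$, then*

$$z_j(t)\ge\min\{M,\ z_j(s)+\alpha_j\beta\eta(t-s)\}-1.$$

*Proof.* Let $s'$ be the last stage in $[s,t]$ with $z_j=M$, or $s'=s$ if there is none. No clipping from above occurs between $s'$ and $t$. So (3) gives $z_j(t)\ge z_j(s')+\alpha_j\beta\eta(t-s')-1$, which is enough if $s'=s$. If $z_j(s')=M$, this bound is at least $M-1$ for $\beta\ge0$, and at least $z_j(s)+\alpha_j\beta\eta(t-s)-1$ for $\beta<0$. ∎

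Write $J=\{1,\dots,k\}$ with $\alpha_1\le\dots\le\alpha_k$. The strategy uses two kinds of response of length $L$.

- *Tutor $j$:* cooperate if and only if $\sum_{\ell\le L}w_\ell\,(a_j(t-\ell)-x_j)>0$, where $x_j$ is taken at the start of the block.
- *Unanimity up to $j$:* cooperate if and only if learners $1,\dots,j$ all cooperated in each of the last $L$ stages.

In Algorithm 1, a duration $D$ means $D/\eta$ stages, rounded up to whole blocks. The constants are chosen in the proof of Theorem 1.

> **Algorithm 1: A Teaching Strategy**
>
> For $j=1,\dots,k$:
> 1. Tutor $j$ for duration $M/(\alpha_jb)$.
> 2. Tutor $j$ for a further duration $(2K+4)/(\alpha_j\nu)$.
> 3. Use unanimity up to $j$ for duration $M/(\alpha_1b)$.
>
> Then use unanimity up to $k$ forever.

Treating agents in a fixed order recalls divide-and-conquer contracts (Segal 2003; Winter 2004). Relying on a learner's accumulated score while he goes unrewarded is an idea of Braverman et al. (2018) and Guruganesh et al. (2024). Here the earlier learners lose ground while a new one is tutored, and the new one must arrive before they have lost too much.

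**Theorem 1.** *Consider the learners of Definition 1, and let $\theta_J$ be given by (1), with $\theta_J=\kappa$ if $|J|=1$. Then $J$ is teachable if $\theta<\theta_J$ and unteachable if $\theta>\theta_J$. The critical multiplication factor is therefore $n/(1+m\theta_J)$.*

*Proof.* Suppose that $\theta>\theta_J$. If $\theta>\kappa$, the symmetry of $I$ gives $x^*\ge1/2$ with $I(x^*)<\theta$. Proposition 1 then applies, with any $\bar x\in(x^*,1)$. Otherwise Proposition 2 applies to a pair in $J$, with any $\bar x\in(1/2,1)$.

Now suppose that $\theta<\theta_J$. Then $\theta<\kappa\le W$, and $\alpha_i\theta<\alpha_j(W-\theta)$ for all $i<j\le k$. So we can choose $b\in(0,W-\theta)$, $\theta'>\theta$ and $\lambda\in(0,1)$ with

$$\alpha_i\theta'\le\lambda\,\alpha_jb\qquad(i<j\le k).\tag{4}$$

Choose $\nu\in(0,\kappa-\theta)$. Then choose $L$ large, $K\ge1$ large and $\zeta>0$ small, in this order, so that

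$$\kappa-(W-W_L)-\theta\ge\nu+\zeta,\qquad W_L\,\sigma(K)^{kL}-\theta\ge b+\zeta,$$

and so that $\zeta\le\theta'-\theta$ and $\alpha_k\zeta\le1$. Let $M$ be any number with

$$(1-\lambda)M\ge K+6+\theta'(2K+4)/\nu.\tag{5}$$

Take $B$ and $c$ from Lemma 1, and work on the event (3).

*The drifts.* We use Lemma 1(b). While $j$ is tutored, the response is independent of $X_i$ for $i\ne j$. Thus $d_i=-\theta\ge-\theta'+\zeta$. For $j$ himself, $d_j=I_L(x_j)-\theta\ge\nu+\zeta$.

Tutoring maximizes $\mathbb E[fX_j]$ over responses of length $L$. Comparing it with $f=\max_{\ell\le L}a_{j,\ell}$ and using (2) gives $I_L(x_j)\ge W_L(1-x_j)^{L-1}$. Hence $d_j\ge b+\zeta$ in any tutoring block that starts with $z_j\le-K$.

Under unanimity up to $j$, (2) gives $d_i=W_L\,x_i^{-1}(x_1\cdots x_j)^L-\theta$ for $i\le j$. This is at least $b+\zeta$ if the block starts with $z_1,\dots,z_j\ge K$.

*The induction.* Assume that $z_i\ge M-1$ for all $i<j$ when iteration $j$ begins.

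At some time in Step 1 we have $z_j\ge-K$. Otherwise Lemma 3 with $\beta=b$ would give $z_j\ge-1\ge-K$ at the end of that step. From that time on, tutoring lasts for duration at least $(2K+4)/(\alpha_j\nu)$. Lemma 3 with $\beta=\nu$ gives $z_j\ge K+3$ at the end of Step 2.

For $i<j$, apply Lemma 3 with $\beta=-\theta'$ to Steps 1 and 2. Rounding the durations costs at most $1$ when $\eta$ is small. By (4), (5) and $\alpha_i\le\alpha_j$, at the end of Step 2,

$$z_i\ge M-\lambda M-\theta'(2K+4)/\nu-3\ge K+3.$$

Let Step 3 begin at stage $s$. As long as $z_1,\dots,z_j$ have stayed at least $K$ in stages $s,\dots,t-1$, Lemma 3 gives

$$z_i(t)\ge\min\{M,\ K+3+\alpha_ib\,\eta(t-s)\}-1\ge K+2\qquad(i\le j).$$

By induction on $t$, this holds throughout the step. At its end $z_i\ge M-1$ for all $i\le j$, which completes iteration $j$.

For $j=k$, the last inequality continues to hold up to stage $e^{c/\eta}$. The total duration of the $k$ iterations is bounded as $\eta\to0$, so $J$ is teachable. ∎

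Step 3 needs only $\theta<W$. Thus for $\theta_J<\theta<W$, the enforcers can maintain cooperation for exponentially long but cannot establish it in subexponential time.

The strategy also keeps the payoff guarantee of Li and Hao if the opponents turn out to be strategic or collusive. As in their paper, payoffs are computed from a limit point of the time-averaged distributions of outcomes.

**Theorem 2.** *Let $r>n/(m+1)$, and let the enforcers run Algorithm 1 on all $N$ opponents. They are never the first to defect. Against arbitrary opponent strategies, either the limit distribution is concentrated on full cooperation, or every opponent earns less than $r-1$. In particular, no coalition of opponents averages more than $r-1$.*

*Proof.* Both responses equal $1$ on a fully cooperative history, which proves the first claim.

Let $q_j$ be the limiting frequency of defection of opponent $j$, and let $q_0$ be that of the enforcers. After finitely many stages, every defection by $j$ is followed by a defection of the enforcers. So $q_j\le q_0$. In the original units, his payoff $\pi_j$ satisfies

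$$\pi_j-(r-1)=q_j-\frac rn\Big(mq_0+\sum_{i=1}^Nq_i\Big)\le\Big(1-\frac{(m+1)r}{n}\Big)q_0.$$

This is negative unless $q_0=0$, in which case every $q_i$ is $0$. ∎

We now evaluate the threshold for the two standard choices of weights.

**Corollary 1.** *Let one enforcer face $n-1\ge2$ one-step learners with equal rates.*

*(1) If $r<n/2$, every learner is unteachable.*

*(2) If $n/2<r<2n/3$, every single learner is teachable and every pair is unteachable.*

*(3) If $r>2n/3$, the whole group is teachable.*

*With $m$ enforcers, the thresholds are $n/(m+1)$ and $2n/(m+2)$.*

*Proof.* Here $w_1=W=1$, so $I\equiv1$ and $\kappa=1$. Each pair term in (1) equals $1/2$. Apply Theorem 1. ∎

For these learners we can take $L=1$. Tutoring is then Tit-for-Tat against one opponent, and the strategy needs no knowledge of the scores.

Unequal rates help in the middle range. For one enforcer and $n/2<r<2n/3$, Theorem 1 shows that a group is teachable if its successive rates differ by factors greater than $(n-r)/(2r-n)$, and unteachable if some factor is smaller. Wolfe and Plotkin (2026) found that unequal rates also help in pairwise games without a teacher, where slow learners preserve reciprocity.

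**Corollary 2.** *Let $w_\ell=\gamma^\ell$ with $0<\gamma<1$, let the rates be equal, and let $|J|\ge2$.*

*(1) If $\gamma<1/2$, then $\theta_J=\frac{\gamma}{2(1-\gamma)}<\gamma=\kappa$.*

*(2) If $\gamma\ge1/2$, then $\theta_J=\kappa$, so a group has the same threshold as one learner.*

*(3) As $\gamma\to1$, $\kappa\sim1/\sqrt{\pi(1-\gamma)}$. For one enforcer, the critical value of $r/n$ is asymptotic to $\sqrt{\pi(1-\gamma)}$.*

*Proof.* We have $W=\gamma/(1-\gamma)$, $\theta_J=\min(\kappa,W/2)$ and $I(1/2)=\mathbb E|\sum_\ell w_\ell\varepsilon_\ell|$, where the $\varepsilon_\ell$ are independent uniform signs.

(1) The weight $w_1$ exceeds the sum of the others, so $I(1/2)=w_1$. Since $I\ge w_1$ everywhere, $\kappa=\gamma>W/2$.

(2) Every weight is at most $W/2$. Split the weights into the longest initial segment of sum at most $W/2$, the next weight, and the rest. The three sums $A_1,A_2,A_3$ are each at most $W/2$, so they satisfy the triangle inequalities. By convexity within each part,

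$$\kappa\le I(1/2)\le\mathbb E|A_1\varepsilon_1+A_2\varepsilon_2+A_3\varepsilon_3|=\tfrac12(A_1+A_2+A_3)=W/2.$$

(3) Put $S^2=\sum_\ell w_\ell^2\sim1/(2(1-\gamma))$, $v=x(1-x)$ and $V=\sum_\ell w_\ell(a_\ell-x)$. Then

$$I(x)=\frac{\mathbb E|V|}{2v},\qquad \mathbb EV^2=vS^2,\qquad \mathbb EV^4\le3v^2S^4+vS^2.$$

Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}$, so $I(x)\ge S^2/(2\sqrt{1+3vS^2})$. For $v\le1/16$, this is at least $(2/\sqrt3-o(1))S$.

For $v\ge1/16$, Lindeberg's theorem applies along every sequence with $\gamma\to1$. The normalized sums have variance $1$, so their absolute means converge. Hence $I(x)=(1+o(1))\sqrt{2/\pi}\,S/(2\sqrt v)$ uniformly in this range. The leading term is smallest at $v=1/4$, and $\sqrt{2/\pi}<2/\sqrt3$. Thus $\kappa\sim\sqrt{2/\pi}\,S$. ∎

For comparison, one player's Grim Trigger deters a rational opponent with discount factor $\gamma$ once $r/n\ge1-\gamma$, when the others' actions are held fixed. Teaching needs a return of the order of the square root of this.

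## Cooperation Enforcement by Anonymous Strategies

Algorithm 1 singles out individual opponents. The memory-one strategies of Li and Hao depend only on the player's own action and the number of cooperating opponents. We show that this restriction is costly, even with unlimited memory. The proof uses the familiar $1/\sqrt N$ bound on the average influence of independent players (Fudenberg, Levine, and Pesendorfer 1998; Al-Najjar and Smorodinsky 2000). Algorithm 1 escapes that bound by separating the learners, which an anonymous strategy cannot do quickly.

**Theorem 3.** *Let the learners have equal rates and a common initial score of at most $0$. Suppose that $\theta>S/\sqrt N$, where $S^2=\sum_\ell w_\ell^2$. For all $M,\tau,\varepsilon>0$ there is $c>0$ such that, for all small $\eta$ and every anonymous strategy, with probability at least $1-e^{-c/\eta}$,*

$$x_j(t)\le\tfrac12+\varepsilon\quad\text{for all $j$ and all } t\le\tau/\eta.$$

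*Proof.* Rescale $\eta$ so that all rates are $1$. Let $\Lambda$ be a Lipschitz constant of $\sigma$, and work on the event (3), with $\zeta$ to be chosen. Let $G(t)$ be the largest value of $z_i(s)-z_j(s)$ over all $i,j$ and $s\le t$.

Suppose that $z_i(t)>z_j(t)$ with $t\le\tau/\eta$, and let $s<t$ be the last stage with $z_i\le z_j$. A positive difference after clipping is at most the difference before clipping. So (3) and Lemma 1(c) give

$$z_i(t)-z_j(t)\le\eta\sum_{t'=s}^{t-1}\big(\Delta_i(t')-\Delta_j(t')\big)\le2\zeta(1+\tau)+2W\Lambda\eta\sum_{t'<t}G(t').$$

By the discrete Gronwall inequality,

$$G(t)\le2\zeta(1+\tau)e^{2W\Lambda\tau}\qquad(t\le\tau/\eta).\tag{6}$$

At $z=0$, the $X_j$ are independent with mean $0$ and variance $4S^2$. Therefore $\mathbb E(\sum_jX_j)^+\le S\sqrt N<N\theta$. By continuity and Lemma 1(a), there are $\delta,\nu>0$ such that $\sum_jd_j\le-\nu$ in every block that starts with all $|z_j|\le3\delta$. We may assume that $3\delta<M$ and $\sigma(2\delta)\le\frac12+\varepsilon$.

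Choose $\zeta$ so that the bound in (6) is at most $\delta$ and $N\zeta<\min(\nu,\delta/4)$. Put $\Phi=\sum_jz_j$. Whenever $\delta/2<\Phi\le\delta$, all scores satisfy $|z_j|\le2\delta$. The hypotheses of Lemma 2 therefore hold up to stage $\tau/\eta$. So $\Phi\le\delta$, and (6) gives $z_j\le2\delta$ for every $j$. ∎

For one enforcer and one-step learners, Theorem 3 applies whenever

$$r<n-\frac{n}{1+\sqrt{n-1}}.$$

As an example, take $n=101$ and identical one-step learners with an unbiased start. Cooperation enforcing strategies exist for $r/n>1/2$. Teaching the whole group is possible for $r/n>2/3$ and takes exponential time below that. Anonymous strategies cannot do it in $O(1/\eta)$ stages unless $r/n\ge10/11$.

## Conclusions and Future Work

We found the exact threshold at which one player, or an alliance, can teach a group of slow, stateless policy-gradient learners to cooperate. The threshold is set by single learners and by pairs. Above it, an explicit strategy succeeds. Applied to the whole group, it also retains the payoff cap and collusion resistance of Li and Hao when $r>n/(m+1)$. Below the threshold, every strategy fails for exponentially many stages from an unbiased or less cooperative start.

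Three questions remain open. We do not decide the boundary case $\theta=\theta_J$. Theorem 3 covers only $O(1/\eta)$ stages, and over longer periods an anonymous strategy might amplify random differences between the learners. Finally, learners who condition on past outcomes can come to reward one another. Our lower bounds do not cover them, and their thresholds may differ.
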